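\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\whcK}{\widehat{\cK}}
\newcommand{\wtcK}{\widetilde{\cK}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\nN}[1]{[\![#1]\!]}
\newcommand{\tT}{\mathrm{T}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Weakly Incoherent Group Designs: Restricted Isometry and Exact
Selection for Almost All Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
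\maketitle

\begin{abstract}
Group model selection asks which $k$ of $m$ groups of predictors generate a
response. We consider any $n\times p$ design $X$ with orthonormal groups of
size $r$, and assume only that its worst-case group coherence is at most
$c/\log^2p$ and that $k\le cm/(\|X\|_2^2\log^3p)$. Both conditions can be
checked in polynomial time, and for tight frames the second allows $rk$ of
order $n/\log^3p$. We prove that, once a fraction $1/p$ of the models is
deleted, the union of \emph{any} two remaining models is well conditioned.
Every coefficient vector on every remaining model is therefore stably
identifiable. We then give a polynomial-time iterated thresholding algorithm
that selects almost every model exactly, provided the nonzero groups exceed a
constant multiple of the measurement noise level. There is no self-noise floor
and no restriction on signs or dynamic range. For large $r$, this algorithmic
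guarantee requires the directions of the coefficient groups to come from an
unknown list of polynomial size fixed before the model is drawn, which covers
arbitrary fixed coefficients. Finally, we exhibit designs satisfying our
conditions on which one-step group thresholding, the group lasso and the
search for a sparsest solution all fail once $k$ is of order $\sqrt{n/r}$.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}
A linear model $y=X\beta^0+\veps$ with fewer samples $n$ than predictors $p$
can be inverted only if $\beta^0$ is structured and the design matrix $X$ is
compatible with that structure. In many experiments the analyst does not
choose $X$. Compatibility should then be something that can be checked on the
matrix at hand.

The restricted isometry property (RIP) says that the union of any two small
sets of predictors is well conditioned. It guarantees that different sparse
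explanations produce different responses, whatever their coefficients. But
certifying it much beyond sparsity $\sqrt n$ appears to be intractable
\cite{WBP}, and familiar incoherent designs, such as spikes together with
sines, do not have it there. The usual alternative is to ask for success on
\emph{most} models. Checkable conditions do imply that most models are
individually well conditioned \cite{Tropp08a,Tropp08b}. This alone does not
separate the true model from a competitor, because the competitor is chosen
after the data are seen.

\subsection{Group Model Selection and Our Contributions}
Suppose that the predictors form $m$ groups $X_i\in\R^{n\times r}$, so that
\begin{align}
y=\sum_{i\in\cK}X_i\beta_i^0+\veps,
\end{align}
where the model $\cK:=\{i:\beta^0_i\ne0\}$ has $k$ elements. Bajwa and Mixon
\cite{BM} sought a method for finding $\cK$ that works under a verifiable
condition on $X$, for arbitrary nonzero coefficients, and with $rk$ comparable
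to $n$. Their Group Thresholding (GroTh) keeps the $k$ groups with the largest
$\|X_i^\tT y\|_2$. Under a condition on the worst-case group coherence $\mu$
and an average group coherence, and for $\veps=0$, they showed that on most
models it finds every group above a \emph{self-noise floor} of order
$\mu\|\beta^0\|_2\sqrt{\log m}$.

At most $O(1/(\mu^2\log m))$ groups can lie above that floor. Their condition
admits designs that are only \emph{weakly incoherent}, with $\mu$ an inverse
power of a logarithm, and for these the guarantee covers polylogarithmically
many groups. We show that the rest of the model can be recovered too. Assume
that the groups are orthonormal, that $\mu\le c/\log^2p$, and that
$k\le cm/(\|X\|_2^2\log^3p)$, for a small constant $c$. We prove three results.

($i$) Deleting a vanishing fraction of the models leaves a family on which $X$
has the RIP for \emph{all pairs} (Theorem~\ref{thm:rip}). This gives stable
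identifiability for all coefficients and every group size.

($ii$) An iterated form of GroTh (Algorithm~\ref{alg}) selects most models
exactly in polynomial time, for arbitrary fixed coefficients whose groups
exceed a constant multiple of the measurement noise level
(Theorem~\ref{thm:alg}).

($iii$) Preferring sparse explanations cannot achieve this. On explicit nearly
tight designs that meet our conditions, GroTh, the group lasso and the
sparsest solution all miss $90\%$ of a typical model once $k$ is of order
$\sqrt{n/r}$ (Theorem~\ref{thm:ex}).

\subsection{Relationship to Previous Work}
For $r=1$, Tropp \cite{Tropp08a,Tropp08b} and Cand\`es and Plan \cite{CP}
obtained conditioning and recovery on most models from coherence and spectral
norm. Their conditions have fewer logarithms than ours, and their recovery
results use random signs. Uniqueness for generic coefficients is studied in
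\cite{TroppGap}. Also for $r=1$, Chi and Calderbank \cite{CC} analyze
orthogonal matching pursuit for $k=O(1/(\mu^2\log p))$, and Chr\'etien and Ho
\cite{CH} derive a null space property on most models when $\mu$ decays
polynomially in $k$.

For groups, the closest work after \cite{BM} is that of Bajwa, Duarte and
Calderbank \cite{BDC}. They prove conditioning of a single random model, and
recovery by convex programming when the coefficient groups have independent
directions and zero-median entries. In addition to a spectral norm bound, they
require $k=O(1/(\bar\mu^2\log p))$, where
$\bar\mu^2:=\max_j\frac1{m-1}\sum_{i\ne j}\|X_i^\tT X_j\|_2^2$. When $r=1$ this
follows from the spectral norm bound. When $r$ is large it can limit $k$ to
order $\mu^{-2}$ even for nearly tight frames. Our results need neither this
condition nor the prior, while Theorem~\ref{thm:ex} shows that the group lasso
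\cite{YL} does need some such extra condition. Bounds on the group coherences,
and designs attaining them, are given in \cite{CTX}.

The conclusion of Theorem~\ref{thm:rip} is a model-based RIP in the sense of
\cite{BCDH}. There the family of models is prescribed and the matrix is
random. Here the matrix is prescribed and the family contains almost all
models. We are not aware of an earlier theorem of this kind under weak
incoherence.

Several of our tools are adapted from other settings. Lemma~\ref{lem:reg} is
in the spirit of the deletion method for upper tails \cite{JR}.
Lemma~\ref{lem:sel} is a random selection estimate of the type proved by
Bourgain \cite{Bourgain} and Talagrand \cite{TalSel}. Its proof uses Maurey's
sampling idea, which also underlies \cite{RV}. Algorithm~\ref{alg} has the
outer loop of hard thresholding pursuit \cite{Foucart}. Its pruning step
combines spectral filtering \cite{DKKLMS} with local-ratio accounting
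\cite{BYE}.

\subsection{Mathematical Convention}
All quantities are real, logarithms are natural, and
$\nN{m}:=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean norm of a
vector and the spectral norm of a matrix. A vector $v\in\R^p$ has groups
$v_i\in\R^r$, and $\|v\|_{2,\infty}:=\max_i\|v_i\|$. Supports always refer to
groups. For $A\subset\nN m$, the matrix $X_A$ collects the groups in $A$, and
$P_A$ is the coordinate projection of $\R^p$ onto them, with $P_i:=P_{\{i\}}$.
We set $H:=X^\tT X-I$. The symbols $\dagger$, $\preceq$ and $\triangle$ denote
the pseudoinverse, the semidefinite order and symmetric difference. Numerical
constants have not been optimized.

\subsection{Organization}
Section~\ref{sec:main} formulates the problem and states the results.
Section~\ref{sec:proof} proves Theorems~\ref{thm:rip} and~\ref{thm:alg}, and
Section~\ref{sec:ex} proves Theorem~\ref{thm:ex}. Section~\ref{sec:conc}
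concludes. The concentration inequalities we use are stated in the Appendix.

\section{Model Selection Under Weak Incoherence}\label{sec:main}
\subsection{Problem Formulation}
Throughout, $p=mr\ge3$, $1\le k\le m$, and $X_i^\tT X_i=I$ for every $i$. The
design is deterministic, and the model $\cK$ is a uniformly random $k$-subset
of $\nN m$. The worst-case group coherence is
$\mu:=\max_{i\ne j}\|X_i^\tT X_j\|$. We use a single condition on the design.

\begin{definition}[Spectral Incoherence]
The design $X$ is \emph{$(k,\theta)$-incoherent} if
\begin{align}\label{eq:inc}
\frac km\|X\|^2+\mu^2\log p\le\theta .
\end{align}
\end{definition}

For a tight frame, the first term equals $rk/n$. In place of a limit on the
number of selected groups, our algorithm uses the convex set $\cW$ of all
$w\in[0,1]^m$ such that
\begin{align}
\sum_jw_jX_jX_j^\tT&\preceq2I,\label{eq:W1}\\
\sum_{j\ne i}w_jX_i^\tT X_jX_j^\tT X_i&\preceq6\theta I
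\quad\text{for all }i\in\nN m.\label{eq:W2}
\end{align}
Constraint \eqref{eq:W2} forbids the selected groups from being collectively
correlated with any one group, whether or not that group is selected.

We measure the error $\veps$ by its effect on an oracle that knows $\cK$ and
uses least squares:
\begin{align*}
\omega_\cK(\veps):=\max\big\{&\|X_\cK^\dagger\veps\|_{2,\infty},\\
&\|X^\tT(I-X_\cK X_\cK^\dagger)\veps\|_{2,\infty}\big\}.
\end{align*}
This quantity does not involve $\beta^0$. Finally, fix $\gamma:=10^{-4}$. Given
a nonempty finite set $\cU$ of unit vectors in $\R^r$, we call $\beta^0$
\emph{$\cU$-aligned} if the direction $\beta_i^0/\|\beta_i^0\|$ of each nonzero
group lies within distance $\gamma$ of $\pm\cU$.

\begin{algorithm*}[t]
\caption{Spectrally Constrained Group Thresholding}\label{alg}
\textbf{Input:} Design $X$, response $y$, parameter $\theta$, and threshold
$\tau>0$\\
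\textbf{Output:} An estimate $\whcK$ of the model
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$
\FOR{$m$ rounds}
\STATE $b\leftarrow$ the least-squares fit to $y$ supported on $S$;\quad
$f\leftarrow b+X^\tT(y-Xb)$ \hfill\COMMENT{Correlate with the residual}
\STATE $s_j\leftarrow\|f_j\|^2$ if $\|f_j\|>\tau$, and $s_j\leftarrow0$
otherwise \hfill\COMMENT{Threshold}
\STATE Find $w\in\cW$ that maximizes $\sum_js_jw_j$ to within $\tau^2/1000$
\STATE $S\leftarrow\{j:w_j\ge1/2,\ s_j>0\}$;\quad $c_j\leftarrow s_j$ for
$j\in S$ \label{ln:select}\hfill\COMMENT{Select}
\WHILE{$\lambda:=\|P_SHP_S\|>1/2$}
\STATE Find a unit vector $v$ supported on $S$ with
$\min_\pm\|P_SHv\pm\lambda v\|\le\lambda/10$
\hfill\COMMENT{Approximate extreme eigenvector}
\STATE $t\leftarrow\min\{c_j/\|v_j\|^2:v_j\ne0\}$;\quad
$c_j\leftarrow c_j-t\|v_j\|^2$ for $j\in S$;\quad
$S\leftarrow\{j\in S:c_j>0\}$ \hfill\COMMENT{Prune}
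\ENDWHILE
\ENDFOR
\STATE $\whcK\leftarrow S$
\end{algorithmic}
\end{algorithm*}

\subsection{Main Results and Discussion}
\begin{theorem}[Restricted Isometry on Almost All Models]\label{thm:rip}
Let $X$ be $(k,\theta)$-incoherent with $\theta\le1$, and put
$\delta:=2600\sqrt{\theta\log^3p}$. There is a family $\cF$, containing all but
a fraction $1/(2p)$ of the $k$-subsets of $\nN m$, such that
\begin{align}\label{eq:rip}
\big\|X_{\cK\cup\cK'}^\tT X_{\cK\cup\cK'}-I\big\|\le\delta
\quad\text{for all }\cK,\cK'\in\cF .
\end{align}
Suppose also that $\delta\le1/2$, and let $\widehat\beta$ minimize
$\|y-X\beta\|$ among vectors supported on a member of $\cF$. Then
$\|\widehat\beta-\beta^0\|\le3\|\veps\|$ for every $\veps$ and every $\beta^0$
supported on a member of $\cF$.
\end{theorem}

The important word in \eqref{eq:rip} is ``all''. A conditioning theorem for
random models applies to a pair that is drawn independently. In
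\eqref{eq:rip}, the second model may be any member of $\cF$, including one
chosen to imitate the first.

Both terms in \eqref{eq:inc} are needed, up to powers of $\log p$. If
\eqref{eq:rip} holds with $\delta\le1$, then
$\E X_\cK X_\cK^\tT=\frac kmXX^\tT$ gives $\frac km\|X\|^2\le2+k/(2p)<3$. For
the second term, take $r=1$ and let $X$ consist of mutually orthogonal regular
simplices with $d+1$ vertices each. Then $\mu=1/d$ and $\|X\|^2\le2$. If
$m/k$ is polylogarithmic and $d=o(\log m/\log\log m)$, a typical model
contains a whole simplex and is singular. In particular, the level
$\mu\asymp1/\sqrt{\log m}$ allowed in \cite{BM} is not sufficient for
\eqref{eq:rip}.

The estimator in Theorem~\ref{thm:rip} is an exhaustive search. The next result
is computationally efficient.

\begin{theorem}[Selection Without a Self-Noise Floor]\label{thm:alg}
There is an absolute constant $c_0>0$ with the following property. Let $\cU$
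be a nonempty finite set of unit vectors in $\R^r$, and let $X$ be
$(k,\theta)$-incoherent with
\begin{align}\label{eq:cond}
\theta\,\log^2p\,\log(2p|\cU|)\le c_0 .
\end{align}
Then all but a fraction $1/p$ of the $k$-subsets $\cK$ satisfy the following.
For every $\cU$-aligned $\beta^0$ with model $\cK$, every $\veps$, and every
$\tau>0$ with $\omega_\cK(\veps)\le\gamma\tau$, the output of
Algorithm~\ref{alg} obeys
\begin{align}\label{eq:errors}
|\whcK\setminus\cK|+|\wtcK\setminus\whcK|\le\frac{k-L}2,
\end{align}
where $\wtcK:=\{i:\|\beta^0_i\|\ge3\tau\}$ and $L:=|\wtcK|$. In particular,
$\whcK=\cK$ if $L=k$. The algorithm uses a number of real arithmetic
operations polynomial in $n$, $p$ and $\log(2+\|y\|/\tau)$.
\end{theorem}

The algorithm is not given $\cU$. In the setting of \cite{BM}, arbitrary
vectors $z_1,\dots,z_k$ are fixed and then placed on a random model. Taking
$\cU$ to be their directions reduces \eqref{eq:cond} to
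$\theta=O(1/\log^3p)$, for every group size. The signs, the magnitudes and the
assignment of directions to groups may even be chosen after $\cK$ is known. One
may instead take $\cU$ to be a $\gamma$-net of the sphere, of size at most
$(3/\gamma)^r$. The theorem then holds for \emph{all} coefficients at once,
provided $12\,\theta(r+\log p)\log^2p\le c_0$. This costs only a constant
factor when $r=O(\log p)$.

When $\veps=0$, any sufficiently small $\tau$ gives $\whcK=\cK$, and least
squares then returns $\beta^0$. Now let $\veps\sim N(0,\sigma^2I)$ be
independent of $\cK$. The proof gives $\|X_\cK^\tT X_\cK-I\|\le1/8$, so each
group appearing in $\omega_\cK(\veps)$ is Gaussian with covariance at most
$\frac87\sigma^2I$. Gaussian concentration and a union bound yield
$\omega_\cK(\veps)\le3\sigma\sqrt{r+\log p}$ with probability at least $1-1/p$.
Exact selection thus holds above a floor of order $\sigma\sqrt{r+\log p}$,
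which depends on neither $k$ nor $\|\beta^0\|$.

The last result shows that standard methods cannot replace
Algorithm~\ref{alg}. It involves the average group coherence
$\nu:=\frac1{m-1}\max_i\|\sum_{j\ne i}X_i^\tT X_j\|$ of \cite{BM}.

\begin{theorem}[Failure of Standard Methods]\label{thm:ex}
For every $d\ge64$ that is a power of $4$, there is an explicit design with
$p\le d^6$, $d^2/2\le n/r\le d^2$, and
\begin{align*}
\mu=d^{-1/2},\qquad\nu\le4\mu\sqrt{r/n},\qquad\|X\|^2\le p/n+1,
\end{align*}
together with a unit vector $e_0\in\R^r$, such that the following holds. Let
$20d\le k\le d^2/2$, let $\veps=0$, and let $\beta_i^0=\pm e_0$ on $\cK$, with
any signs. With probability at least $1-40/d$, at least $0.9k$ elements of
$\cK$ are missed by each of the following:
\begin{enumerate}
\item GroTh;
\item every minimizer of $\frac12\|y-X\beta\|^2+\lambda\sum_i\|\beta_i\|$, for
every $\lambda>0$;
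\item every solution of $X\beta=y$ with the fewest nonzero groups.
\end{enumerate}
\end{theorem}

For large $d$, these designs satisfy the group coherence property of
\cite{BM}. Theorem~\ref{thm:alg}, with $\cU=\{e_0\}$, selects the same models
exactly for $k$ up to order $d^2/\log^3d$.

\section{Proofs of the Main Results}\label{sec:proof}
Put $\ell:=\log p\ge1$ and $\rho:=k/m$. The matrix $H$ is symmetric and its
diagonal blocks vanish. Expanding $H^2$ gives
\begin{align}\label{eq:H}
\|HP_j\|^2\le\|X\|^2,\qquad\|HP_J\|^2\le\|X\|^2\|X_J\|^2+1 .
\end{align}
We estimate probabilities in the \emph{Bernoulli model}, where each index
belongs to $\cK$ independently with probability $\rho$. The most likely value
of $|\cK|$ is then $k$. Conditioning on $|\cK|=k$ therefore multiplies failure
probabilities by at most $m+1\le p+1$.

For $v\in\R^p$, define
\begin{align*}
\|v\|_\cW:=\max_{w\in\cW}\Big(\sum_jw_j\|v_j\|^2\Big)^{1/2},\quad
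N(v):=\|Hv\|_\cW .
\end{align*}
The seminorm $N(v)$ is the largest amount of self-noise that $v$ can put on an
admissible selection. Constraints \eqref{eq:W1} and \eqref{eq:W2} give,
respectively,
\begin{align}
N(v)&\le\sqrt2\,\|Xv\|+\|v\|\le3\|X\|\|v\|,\label{eq:N1}\\
N(P_iv)^2&\le6\theta\|v_i\|^2 .\label{eq:N2}
\end{align}

\subsection{Lemmata}
The first two lemmas lead to Theorem~\ref{thm:rip}, and the last two to
Theorem~\ref{thm:alg}. In all four, $X$ is $(k,\theta)$-incoherent with
$\theta\le1$. For $J\subset\nN m$, define
\begin{align*}
\Theta(J):=2\rho\|HP_J\|^2+\ell\max_i\|P_iHP_J\|^2 .
\end{align*}
Call a model $\cK$ \emph{regular} if it has the following three properties.
\begin{itemize}
\item[(R1)] $\|P_\cK HP_j\|^2\le6\theta$ for all $j\in\nN m$.
\item[(R2)] $\|X_\cK\|^2\le8\ell$.
\item[(R3)] For every $J\subset\nN m$ there is a set $D$ with
$|D|\le96\ell|J|$ and $\|P_{\cK\setminus D}HP_J\|^2\le4\Theta(J)$.
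\end{itemize}
The exceptional set $D$ is what makes a union bound over all $J$ affordable.

\begin{lemma}\label{lem:reg}
All but a fraction $1/(2p)$ of the $k$-subsets are regular.
\end{lemma}
\begin{proof}
We work in the Bernoulli model and use Proposition~\ref{prop:chern}. For (R1),
the matrix $\sum_{i\in\cK}P_jHP_iHP_j$ acts on a space of dimension $r$. Its
summands have norm at most $\mu^2$, and by \eqref{eq:H} its mean has norm at
most $\rho\|X\|^2$. Part (a) with $t=6\ell$ and a union bound over $j$ show
that (R1) fails with probability at most $p^{-5}$. For (R2), apply part (a)
with $t=6\ell$ to $\sum_{i\in\cK}X_iX_i^\tT$ on the column space of $X$. This
gives $\|X_\cK\|^2\le2\theta+6\ell\le8\ell$, except with probability $p^{-5}$.

Property (R3) is trivial for $J=\emptyset$. Fix $J\ne\emptyset$ and let
\begin{align*}
\cG:=\{A\subset\nN m:\|P_AHP_J\|^2\le2\Theta(J)\}.
\end{align*}
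Part (b) gives $\E\|P_\cK HP_J\|^2\le\Theta(J)$, so $\Pr(\cK\in\cG)\ge1/2$. By
Proposition~\ref{prop:tal}, except with probability $2p^{-6|J|}$, there is a
probability measure $\pi$ on $\cG$ such that
\begin{align*}
\sum_{i\in\cK}\pi\{A:i\notin A\}^2\le24\ell|J| .
\end{align*}
Let $D$ consist of those $i\in\cK$ with $\pi\{A:i\notin A\}>1/2$. Then
$|D|\le96\ell|J|$ and $P_{\cK\setminus D}\preceq2\,\E_{A\sim\pi}P_A$. Hence
\begin{align*}
\|P_JHP_{\cK\setminus D}HP_J\|\le2\,\E_{A\sim\pi}\|P_JHP_AHP_J\|\le4\Theta(J).
\end{align*}
Summing over $J$, property (R3) fails with probability at most
$2\sum_{t\ge1}p^{-5t}\le3p^{-5}$. After conditioning on $|\cK|=k$, the total
failure probability is at most $5(p+1)p^{-5}\le1/(2p)$.
\end{proof}

Applying (R3) to a whole competing model would be useless, since $D$ could
then contain $\cK$. We apply it to a small sample of the competitor that
dominates the competitor spectrally. Only sets of indices are counted, never
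vectors within groups, so no power of $r$ is lost.

\begin{lemma}\label{lem:half}
Let $\cK,\cK'$ be regular, and let $A\subset\cK$ and $B\subset\cK'$ satisfy
$1\le|B|\le|A|$. There is a set $A'\subset A$ with $|A'|\le|A|/2$ and
\begin{align*}
\|P_AHP_B\|^2\le\|P_{A'}HP_B\|^2+320000\,\theta\ell^2 .
\end{align*}
\end{lemma}
\begin{proof}
Put $q:=1/(1000\ell)$, $M_j:=P_AHP_jHP_A$ and $M:=\sum_{j\in B}M_j$. Form
$J\subset B$ by keeping each index independently with probability $q$. We
claim that with positive probability
\begin{gather}
|J|\le4q|B|,\qquad\max_i\|P_iHP_J\|^2\le4\theta,\label{eq:J1}\\
qM\preceq2\sum_{j\in J}M_j+144\,\theta\ell I .\label{eq:J2}
\end{gather}
The size bound fails with probability at most $1/4$. By (R1) for $\cK'$, the
mean of $P_iHP_JHP_i$ has norm at most $6q\theta$.
Proposition~\ref{prop:chern}(a) therefore gives
$\|P_iHP_J\|^2\le12q\theta+3\mu^2\ell\le4\theta$ for all $i$, except with
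probability $p^{-2}$.

For \eqref{eq:J2}, put $Q:=qM+144\theta\ell I$ and consider
\begin{align*}
Z:=\sum_{j\in J}Q^{-1/2}M_jQ^{-1/2}+144\,\theta\ell\,Q^{-1},
\end{align*}
whose mean is $I$. By (R1) for $\cK$ we have $\|M_j\|\le6\theta$, so each
random summand has norm at most $1/(24\ell)$. Split the last term into
$\lceil24\ell\rceil$ equal deterministic summands, which obey the same bound.
Proposition~\ref{prop:chern}(c) gives $Z\succeq I/2$, except with probability
$p^{-2}$, and this is \eqref{eq:J2}. Since $1/4+2p^{-2}<1$, the claim holds.

Fix such a $J$. By \eqref{eq:H} and (R2) for $\cK'$, we have
$\|HP_J\|^2\le9\ell\|X\|^2$. Together with \eqref{eq:J1}, this gives
$\Theta(J)\le22\theta\ell$. Let $D$ be the set provided by (R3) for $\cK$ and
$J$. Then $|D|\le384\ell q|B|\le|A|/2$. Multiplying \eqref{eq:J2} on both sides
by $P_{A\setminus D}$ yields
\begin{align*}
q\|P_{A\setminus D}HP_B\|^2\le8\Theta(J)+144\,\theta\ell\le320\,\theta\ell .
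\end{align*}
Finally, take $A':=A\cap D$ and use
$\|P_AHP_B\|^2\le\|P_{A'}HP_B\|^2+\|P_{A\setminus D}HP_B\|^2$.
\end{proof}

We do not know how to test (R3) efficiently. The algorithm therefore needs an
estimate against every competitor in $\cW$, regular or not. This is the only
place where the list $\cU$ is needed. Put $\bar\ell:=\log(2p|\cU|)$.

\begin{lemma}\label{lem:sel}
For all but a fraction $1/(2p)$ of the $k$-subsets $\cK$, every $z$ supported
on $\cK$ whose groups are multiples of vectors in $\cU$ satisfies
\begin{align*}
N(z)\le23000\,\ell\sqrt{\theta\bar\ell}\,\|z\| .
\end{align*}
\end{lemma}
\begin{proof}
Call $z\in\R^p$ \emph{flat of size $t$} if it has $t$ nonzero groups, each in
$\pm\cU$. There are at most $e^{t\bar\ell}$ such vectors. Set
$\Gamma:=16000\sqrt{\theta\ell\bar\ell}$.

Before drawing $\cK$, fix for each flat $z$ a subgradient $g^z$ of $N$ at $z$,
with $g^0:=0$. Thus $\langle g^z,v\rangle\le N(v)$ for all $v$, with equality
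at $v=z$. By \eqref{eq:N1}, $\|g^z\|\le3\|X\|$. Consider the event that
\begin{align}\label{eq:light}
\sum_{i\in\cK}\min\Big\{\|g_i^z\|^2,\frac{4\Gamma^2}t\Big\}
\le18\theta+\frac{28\Gamma^2s\bar\ell}t
\end{align}
for all $t\in\nN m$, all $s\ge0$ and all flat $z$ of size $s$. By the scalar
case of Proposition~\ref{prop:chern}(a), it fails in the Bernoulli model with
probability at most $m\sum_{s\ge1}e^{s\bar\ell}e^{-7s\bar\ell}\le p^{-5}$. It
therefore holds for all but a fraction $1/(2p)$ of the $k$-subsets. Fix one of
these.

We show by induction on $t$ that $N(z)\le\Gamma\sqrt t$ for every flat $z$ of
size $t$ supported on $\cK$. For $t<12$ this follows from \eqref{eq:N2} and the
triangle inequality. Let $t\ge12$, and let $A$ be the support of $z$.

We first record that, for vectors $v^{(i)}\in\R^p$ and independent random signs
$\epsilon_i$,
\begin{align}\label{eq:type}
\E\Big\|\sum_i\epsilon_iv^{(i)}\Big\|_\cW^2\le6\ell\sum_i\|v^{(i)}\|_\cW^2 .
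\end{align}
To see this, let
$Z_j:=\|\sum_i\epsilon_iv^{(i)}_j\|^2/\sum_i\|v^{(i)}_j\|^2$, with $0/0:=0$.
The squared norm on the left of \eqref{eq:type} is at most
$\max_jZ_j\sum_i\|v^{(i)}\|_\cW^2$. If $\sum_i\|x_i\|^2=1$ and $G$ is a standard
Gaussian vector, then
\begin{align*}
\E e^{\|\sum_i\epsilon_ix_i\|^2/4}
&=\E e^{\sum_i\epsilon_i\langle G,x_i\rangle/\sqrt2}\\
&\le\E e^{\sum_i\langle G,x_i\rangle^2/4}\le\sqrt2,
\end{align*}
where the last step is Jensen's inequality with weights $\|x_i\|^2$. Hence
$\E\max_jZ_j\le4\log(\sqrt2m)\le6\ell$, which proves \eqref{eq:type}.

Now obtain $z'$ by keeping each group of $z$ independently with probability
$q:=1/(2100\bar\ell)$. Symmetrization, \eqref{eq:type} and \eqref{eq:N2} give
$\E N(z'-qz)\le12\sqrt{\theta\ell qt}$. By Markov's inequality, some outcome
$z'$ has size at most $3qt$ and satisfies
$N(z'/q-z)\le\eta:=36\sqrt{\theta\ell t/q}$. Put $g:=g^{z'}$ and
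$a_i:=\max_{u\in\cU}|\langle g_i,u\rangle|\le\|g_i\|$. Then
\begin{align}\label{eq:dual}
N(z)\le\langle g,z'/q\rangle+\eta\le\langle g,z\rangle+2\eta
\le\sum_{i\in A}a_i+2\eta .
\end{align}

Let $A_1\subset A$ index the $h:=\lceil t/4\rceil\le t/3$ largest $a_i$. The sum
$\sum_{i\in A_1}a_i$ is the inner product of $g$ with a flat vector of size $h$
supported on $\cK$. By induction it is at most
$\Gamma\sqrt h\le0.58\,\Gamma\sqrt t$. It follows that
$a_i\le\Gamma/\sqrt h\le2\Gamma/\sqrt t$ for $i\in A\setminus A_1$. The
Cauchy--Schwarz inequality and \eqref{eq:light}, applied to $z'$, now give
\begin{align*}
\sum_{i\in A\setminus A_1}a_i
&\le\sqrt t\,\big(18\theta+84q\bar\ell\,\Gamma^2\big)^{1/2}\\
&\le\sqrt t\,\big(\sqrt{18\theta}+0.2\,\Gamma\big).
\end{align*}
Substituting in \eqref{eq:dual}, we obtain
$N(z)/\sqrt t\le0.78\,\Gamma+3305\sqrt{\theta\ell\bar\ell}\le\Gamma$. This
completes the induction.

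A general $z$ as in the statement has group norms
$\alpha_1\ge\dots\ge\alpha_k\ge\alpha_{k+1}:=0$. It is a sum of flat vectors of
sizes $t=1,\dots,k$ with coefficients $\alpha_t-\alpha_{t+1}$. Therefore
\begin{align*}
N(z)\le\Gamma\sum_t\alpha_t\big(\sqrt t-\sqrt{t-1}\big)
\le\Gamma\sqrt{1+\log k}\,\|z\|,
\end{align*}
and $1+\log k\le2\ell$ finishes the proof.
\end{proof}

The last lemma is deterministic. It measures the progress of one round of
Algorithm~\ref{alg} through
\begin{align*}
\Psi(S)&:=\sum_{i\in\wtcK\setminus S}\big(\|\beta_i^0\|^2+\tau^2\big)
+\tau^2|S\setminus\cK|,\\
\Delta&:=\tau^2\big((k-L)/2+1/4\big).
\end{align*}

\begin{lemma}\label{lem:round}
Suppose that the indicator of $\cK$ belongs to $\cW$, that
$\|P_\cK HP_\cK\|\le1/8$, that $\omega_\cK(\veps)\le\gamma\tau$, and that
\begin{align}\label{eq:sub}
N(P_A\beta^0)\le4\gamma\|P_A\beta^0\|\quad\text{for all }A\subset\cK .
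\end{align}
If a round of Algorithm~\ref{alg} starts with $S$ and ends with $S^+$, then
$\Psi(S^+)\le\frac17\max\{\Psi(S),\Delta\}$.
\end{lemma}
\begin{proof}
The set $S$ is empty or was produced by the previous round. In both cases
$\|P_SHP_S\|\le1/2$, and $\|P_Sv\|\le\sqrt2\|v\|_\cW$ for all $v$. By
\eqref{eq:N1}, $N(v)\le3\|v\|$ whenever $v$ is supported on $S$ or on $\cK$.

\emph{Correlation step.} Let $\zeta\in\R^p$ equal $X_\cK^\dagger\veps$ on $\cK$
and zero elsewhere. Let $\xi:=X^\tT(\veps-X\zeta)$, which vanishes on $\cK$.
Then $\|\zeta+\xi\|_{2,\infty}\le\gamma\tau$. With $h:=\beta^0+\zeta-b$ and
$e:=Hh$, we have
\begin{align}\label{eq:f}
f=\beta^0+\zeta+\xi+e .
\end{align}
Define $\Phi\ge0$ by
$\Phi^2:=\|P_{\cK\setminus S}\beta^0\|^2+\tau^2|S\triangle\cK|$, and note that
\begin{align}\label{eq:Phi}
\Phi^2\le\Psi(S)+10\tau^2(k-L).
\end{align}
Write $h=h'+h''$, where $h':=P_Sh$ and
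$h'':=P_{\cK\setminus S}(\beta^0+\zeta)$. By \eqref{eq:sub},
\begin{align*}
N(h'')\le4\gamma\|P_{\cK\setminus S}\beta^0\|
+3\gamma\tau\sqrt{|\cK\setminus S|}\le5\gamma\Phi .
\end{align*}
The normal equations for $b$ read $(I+P_SHP_S)h'=-P_S(Hh''+\xi)$. Since
$\|P_S\xi\|\le\gamma\Phi$, they give $\|h'\|\le2(5\sqrt2+1)\gamma\Phi$. Thus
\begin{align}\label{eq:E}
E:=\|e\|_\cW\le3\|h'\|+N(h'')\le54\gamma\Phi .
\end{align}

\emph{Selection step.} Write $s(A):=\sum_{j\in A}s_j$, and let $T$ be the set
formed in line~\ref{ln:select}. If $j\notin\cK$ and $\|f_j\|>\tau$, then
\eqref{eq:f} gives $\|e_j\|\ge(1-\gamma)\|f_j\|$. So $s_j\le2\|e_j\|^2$ for all
$j\notin\cK$, and $\sum_{j\notin\cK}w_js_j\le2E^2$. Comparing $w$ with the
indicator of $\cK$ shows that
$\sum_{i\in\cK}(1-w_i)s_i\le2E^2+\tau^2/1000$. Consequently,
\begin{align*}
s(T\setminus\cK)\le4E^2,\qquad s(\cK\setminus T)\le4E^2+\tau^2/500 .
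\end{align*}

\emph{Pruning step.} Consider a vector $v$ used in the inner loop. Apply
$P_\cK$ to its approximate eigenvalue equation. Since $1/8\le\lambda/4$, we
obtain
\begin{align*}
\lambda\|P_\cK v\|\le\frac\lambda4\|P_\cK v\|+\lambda\|P_{\cK^c}v\|
+\frac\lambda{10}.
\end{align*}
As $1\le\|P_\cK v\|+\|P_{\cK^c}v\|$, this implies
$\|P_\cK v\|\le2\|P_{\cK^c}v\|$. Each pass therefore subtracts at most four
times as much from the budgets $c_j$ inside $\cK$ as from those outside. The
outside budgets total $s(T\setminus\cK)$ and stay nonnegative, and an index is
removed only when its budget is exhausted. So the indices of $\cK$ that are
removed have total score at most $16E^2$. Altogether,
\begin{align}\label{eq:score}
s(S^+\triangle\cK)\le24E^2+\tau^2/500 .
\end{align}

\emph{Conclusion.} For $i\in\wtcK$, equation \eqref{eq:f} gives
$\|\beta_i^0\|\le\sqrt{s_i}+\|e_i\|+(1+\gamma)\tau$, and the last term is at
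most $\|\beta_i^0\|/2$. Hence $\|\beta_i^0\|^2+\tau^2\le9(s_i+\|e_i\|^2)$. For
$j\in S^+$ we have $\tau^2\le s_j$. Using $\|P_\cK e\|\le E$ and then
\eqref{eq:score}, \eqref{eq:E} and \eqref{eq:Phi}, we find
\begin{align*}
\Psi(S^+)&\le9\,s(S^+\triangle\cK)+9E^2\le225E^2+0.018\,\tau^2\\
&\le\frac{\Phi^2+3\tau^2}{150}\le\frac{\Psi(S)+20\Delta}{150}.
\end{align*}
The lemma follows because $21/150<1/7$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rip}}
Let $\cF$ be the family of regular $k$-subsets, which is large enough by
Lemma~\ref{lem:reg}. Take $\cK,\cK'\in\cF$, possibly equal, and start from the
pair $(A,B)=(\cK,\cK')$. While both sets are nonempty, use
Lemma~\ref{lem:half} to halve the larger one. The symmetry of $H$ allows this
on either side. One of the sets is empty after at most
$2(1+\log_2k)\le5\ell$ steps. Therefore
\begin{align*}
\|P_\cK HP_{\cK'}\|^2\le1.6\times10^6\,\theta\ell^3\le\delta^2/4 .
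\end{align*}
Partition $\cK\cup\cK'$ into $\cK$ and $\cK'\setminus\cK$. Each of the four
corresponding blocks of $H$ has norm at most $\delta/2$, which proves
\eqref{eq:rip}. For the last assertion, $\|y-X\widehat\beta\|\le\|\veps\|$ gives
$\|X(\widehat\beta-\beta^0)\|\le2\|\veps\|$. By \eqref{eq:rip},
$\|\widehat\beta-\beta^0\|\le2\sqrt2\,\|\veps\|$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:alg}}
Choose $c_0$ so that $23000\sqrt{c_0}\le\gamma$. Then \eqref{eq:cond} also
gives $\theta\le1$ and $\delta\le1/8$. All but a fraction $1/p$ of the models
are regular and satisfy the conclusion of Lemma~\ref{lem:sel}. Fix such a
model $\cK$.

Theorem~\ref{thm:rip} gives $\|P_\cK HP_\cK\|\le1/8$. Together with (R1), this
puts the indicator of $\cK$ in $\cW$. Given $A\subset\cK$, replace the
direction of each nonzero group of $P_A\beta^0$ by a nearest point of $\pm\cU$.
The resulting vector $z$ has $\|z\|=\|P_A\beta^0\|$ and
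$\|z-P_A\beta^0\|\le\gamma\|z\|$. Lemma~\ref{lem:sel} and \eqref{eq:N1} give
$N(P_A\beta^0)\le\gamma\|z\|+3\gamma\|z\|$, which is \eqref{eq:sub}. Thus
Lemma~\ref{lem:round} applies to every round.

Let $S_0,\dots,S_m$ be the successive sets, and suppose that
$\Psi(S_m)>\Delta$. By Lemma~\ref{lem:round}, every $\Psi(S_t)$ then exceeds
$\Delta$, and $\Psi(S_{t+1})\le\Psi(S_t)/7$. In particular,
$\Psi(S_t)>\sum_{u>t}\Psi(S_u)$. Now $\Psi(S_t)$ is a sum of fixed nonnegative
weights over the error set $(\wtcK\setminus S_t)\cup(S_t\setminus\cK)$. So each
of the $m+1$ error sets contains an index that lies in no later one. This is
impossible with only $m$ indices. Hence $\Psi(S_m)\le\Delta$. The left side of
\eqref{eq:errors} is thus an integer not exceeding $(k-L)/2+1/4$, which proves
\eqref{eq:errors}.

Each round consists of one least-squares fit, one semidefinite program, and at
most $m$ eigenvector computations of constant accuracy. The set $\cW$ lies in
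the unit cube and contains the standard simplex, and $\|f\|\le3\sqrt m\|y\|$.
The ellipsoid method therefore attains the required accuracy within the stated
number of operations. \hfill$\blacksquare$

\section{Designs on Which Standard Methods Fail}\label{sec:ex}
This section proves Theorem~\ref{thm:ex}. The design has a small proportion of
\emph{hub} groups, a few of which together span one direction from each of the
other, \emph{ordinary}, groups.

Put $B:=d/2$. Since $d$ is a power of $4$, there are $B+1$ orthonormal bases of
$\R^d$ such that vectors from different bases have inner product
$\pm d^{-1/2}$ \cite{CCKS}. Let $\{q_j\}_{j\in\cH}$ list the $Bd$ vectors of the
first $B$ bases, and let $q_0$ belong to the last. Put $\cO:=\nN B\times\cH$ and
$r:=|\cO|+1$, and denote the standard basis of $\R^r$ by $e_0$ and
$\{e_i\}_{i\in\cO}$. Let
\begin{align*}
\R^n:=V_0\oplus V_1\oplus\dots\oplus V_B,
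\end{align*}
where $V_0:=\R^d\otimes\R^r$ and each other $V_a$ is a copy of
$\R^d\otimes e_0^\perp$. The hub $j\in\cH$ is the isometry
$X_jv:=q_j\otimes v\in V_0$. The ordinary group $i=(a,j)\in\cO$ is the isometry
defined by
\begin{align*}
X_ie_0&:=q_0\otimes e_i\in V_0,\\
X_iv&:=q_j\otimes v\in V_a\quad(v\perp e_0).
\end{align*}

We first check the parameters. We have $m=B(B+1)d$, $p\le d^6$, and
$Bd\le n/r\le(B+1)d\le d^2$. The matrix $XX^\tT$ is $BI$ plus an orthogonal
projection, so $\|X\|^2=B+1\le p/n+1$. Every nonzero off-diagonal block of
$X^\tT X$ has norm $d^{-1/2}$. An ordinary group is correlated with at most
$2Bd$ others. A hub $j$ is correlated with at most $Bd$ hubs, and
\begin{align*}
\Big\|\sum_{i\in\cO}X_j^\tT X_i\Big\|
=\mu\Big\|\sum_{i\in\cO}e_ie_0^\tT\Big\|=\mu B\sqrt d .
\end{align*}
Hence $\nu\le2Bd\mu/(m-1)\le4\mu/d\le4\mu\sqrt{r/n}$.

The expected number of hubs in $\cK$ is $k/(B+1)$. By Markov's inequality,
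$|\cK\cap\cO|\ge0.95k$ with probability at least $1-40/d$. Assume this event.
Since $d\le0.05k$, it suffices to show that each method selects at most $d$
ordinary groups. Note that $y\in V_0$.

\emph{GroTh.} Every ordinary group has $\|X_i^\tT y\|\le1$. Every hub has
$\|X_j^\tT y\|^2\ge|\cK\cap\cO|/d\ge19$. There are $Bd\ge k$ hubs, so only hubs
are selected.

\emph{Sparsest solution.} The $d$ hubs from one basis span $V_0$. A sparsest
solution therefore has at most $d$ nonzero groups.

\emph{Group lasso.} Let $\widehat\beta$ be a minimizer. Its ordinary groups are
multiples of $e_0$, since projecting all of them onto $e_0$ would otherwise
lower the penalty without increasing the residual. Thus
$R:=(y-X\widehat\beta)/\lambda$ lies in $V_0$. The optimality conditions give
$\|X_j^\tT R\|\le1$ for all $j$. Summing squares over the hubs of one basis
yields $\|R\|^2\le d$. The same conditions give
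$|\langle R,q_0\otimes e_i\rangle|=1$ for every selected ordinary group $i$. The
vectors $q_0\otimes e_i$ are orthonormal, so there are at most $d$ such groups.
\hfill$\blacksquare$

\section{Conclusions}\label{sec:conc}
For designs with orthonormal groups and $\mu=O(1/\log^2p)$, with a small enough
constant, the spectral norm determines up to a factor $\log^3p$ the largest
order at which almost all models can be pairwise well conditioned. In that
range, the self-noise floor of marginal correlations can be removed in
polynomial time for arbitrary fixed coefficients. The method does so by
restricting attention to selections that are spread like a typical model, and
it succeeds even when a much sparser exact explanation exists.

Three questions remain. We have not proved polynomial-time recovery in the full
range of Theorem~\ref{thm:rip} when $r\gg\log p$ and the directions are chosen
freely after the model. We do not know the best powers of $\log p$. Finally,
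our constants are large and Algorithm~\ref{alg} costs much more than the
$O(np)$ operations of GroTh, so a practical version with the same guarantee is
still to be found.

\appendix[Concentration Inequalities]
The first proposition collects standard forms of \cite[Theorem~5.1.1]{TroppMC}.

\begin{proposition}[Matrix Chernoff Inequalities]\label{prop:chern}
Let $M$ be a finite sum of independent random positive semidefinite matrices of
dimension $d$, each of norm at most $R$, and suppose that $\|\E M\|\le a$. Then:
\begin{itemize}
\item[(a)] $\Pr(\|M\|>2a+Rt)\le de^{-t}$ for all $t\ge0$;
\item[(b)] $\E\|M\|\le2a+R\log d$;
\item[(c)] if $\E M=I$, then $\Pr(\lambda_{\min}(M)\le1/2)\le de^{-1/(8R)}$.
\end{itemize}
\end{proposition}

The second is \cite[Theorem~4.1.1]{TalConc}, written for random subsets.

\begin{proposition}[Convex Distance Inequality]\label{prop:tal}
Let $\cK\subset\nN m$ contain each index independently, and let $\cG$ be a
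family of subsets with $\Pr(\cK\in\cG)\ge1/2$. For every $s>0$, with probability
at least $1-2e^{-s/4}$ there is a probability measure $\pi$ on $\cG$, depending
on $\cK$, such that
\begin{align*}
\sum_{i=1}^m\pi\{A:i\in A\triangle\cK\}^2\le s .
\end{align*}
\end{proposition}

\end{document}
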